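# On the densest k-subgraph problem in graphs with a forbidden induced subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Seltser gave a quasi-polynomial algorithm that finds a $k$-vertex subgraph with at least $(1-\epsilon)\binom k2$ edges in any graph that has a $k$-clique. We show that for fixed $\epsilon>0$, randomized polynomial time suffices as soon as any one fixed graph $H$ is excluded as an induced subgraph. The clique may be replaced by a sufficiently dense $k$-vertex subgraph.

We also study these graphs when nothing is promised. Let $q=\max(\chi(H)-1,1)$. For fixed $H$ and $\epsilon$, a randomized polynomial time algorithm comes within $(1-\frac1q+\epsilon)\binom k2$ edges of the optimum. Under the randomized Exponential Time Hypothesis, the constant $1-\frac1q$ is best possible. Under the same hypothesis, a hereditary class has a randomized additive approximation scheme if and only if it omits some bipartite graph.

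## 1 Introduction

In the *Densest k-subgraph* problem (*DkS*), the input is an $n$-vertex graph $G$ and an integer $k$. The goal is to choose a set $S$ of $k$ vertices so as to maximize the number $e(S)$ of edges inside it. The *density* of $S$ is $e(S)/\binom k2$. An algorithm has *error* $\eta$ if the density of its output is within $\eta$ of the optimal density. A randomized algorithm must meet its guarantee with probability at least $2/3$. An *additive approximation scheme* achieves every fixed positive error in polynomial time.

Arora, Karger and Karpinski [2] gave such a scheme for $k=\Omega(n)$. For general $k$, Feige and Seltser [10] obtained error $\epsilon$ in time $n^{O((1+\log\frac nk)/\epsilon)}$, under the promise that $G$ has a $k$-clique. Barman [3] obtained time $n^{O(\log n/\epsilon^2)}$ with no promise.

Under the Exponential Time Hypothesis (ETH), the promise does not save much. Braverman, Ko, Rubinstein and Weinstein [5] showed that small constant error requires time $n^{\tilde\Omega(\log n)}$ even with the promise. Manurangsi [15] showed that in polynomial time one cannot tell density 1 from density $o(1)$.

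We ask on which classes of graphs the promise of a clique does make a difference. A class is *hereditary* if it is closed under taking induced subgraphs, and *proper* if it omits some graph. A graph is *$H$-free* if it has no induced copy of $H$. Every proper hereditary class consists of $H$-free graphs, for some $H$.

Several earlier results concern dense sets in such classes.

- Rödl [16] showed that an $H$-free graph has a set of linear size that is almost complete or almost empty. Fox and Sudakov [12] gave a density condition that forces the first outcome. Holmsen [13] deduced a large clique from many small ones when $H$ is the complement of a matching. Fox, Nenadov and Pham [11] studied $H$-free subgraphs of graphs with no large, almost complete pair of sets.

- Chudnovsky, Ajaykrishnan and Lokshtanov [6] studied when the cliques of a graph can be covered by quasi-polynomially many sets of small independence number.

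- The closest work is the recent paper [7]. It shows that in every proper hereditary class there are $n^{O(\log\log n)}$ almost complete sets such that every clique lies inside one of them. Its main lemma finds an almost complete set of size $c\lambda^dn$ in an $H$-free graph with $\lambda n^r$ ordered $r$-cliques, for suitable constants $r,c,d$. Such a family, once it is available, solves the problem of Feige and Seltser in time $n^{O(\log\log n)}$.

We show that the problem of Feige and Seltser can be solved in randomized polynomial time on every proper hereditary class, for every fixed $\epsilon$. It is enough to be promised a $k$-set of density $1-\delta$, where $\delta>0$ depends on the class and on $\epsilon$ (Theorem 4.1).

Without the promise, the answer has the form of the Erdős–Stone theorem. For a proper hereditary class, let $q$ be the largest integer such that the class contains all $q$-colourable graphs. Put $q=1$ if the class omits a bipartite graph. We show that error $1-\frac1q+\epsilon$ is achievable in randomized polynomial time (Theorems 5.1 and 5.2). Under randomized ETH, no constant error below $1-\frac1q$ is achievable (Theorem 5.3).

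For example, chordal graphs, claw-free graphs and string graphs have randomized additive approximation schemes. For $C_5$-free graphs the threshold is 0 with the promise and, under randomized ETH, $\frac12$ without it.

The main tool is a procedure that searches for an unknown $k$-set $S$. With inverse polynomial probability it either finds a dense set outright, or finds $O(k)$ vertices outside which $S$ has few copies of a certain fixed graph. It has two ingredients.

The first, in Section 2, extends the lemma of [7] to tuples whose coordinates range over sets of very different sizes. The device of deleting the edges of a Ramsey graph one at a time is taken from [7]. We add an entropy estimate that measures each coordinate on its own scale. The second, in Section 3, is a guessing process in which the cost of every guess is charged to one potential of size $O(\log\frac nk)$. This is what makes the running time polynomial.

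The exponents in our running times are very large. We do not know how to derandomize the algorithms, and we do not improve the bound of [7] for covering all cliques exactly.

## 2 The use of a forbidden induced subgraph

Fix a graph $H$ with at least two vertices, and let $G=(V,E)$ be $H$-free. Fix $\epsilon\le\frac12$ with $1/\epsilon$ an integer. We shall lose absolute constant multiples of $\epsilon$, and the theorems follow by rescaling. We may assume that $k$ exceeds any given constant, since otherwise exhaustive search is polynomial. Logarithms are to base 2.

A *non-edge* is a pair of distinct nonadjacent vertices. Let $A$ and $\bar A$ be the adjacency matrices of $G$ and of its complement. We use the following case of pipage rounding [1].

**Lemma 2.1** *Given $x\in[0,1]^V$ with $\sum_v x_v=k$, one can find in polynomial time a $k$-set of density at least*
$$1-\frac{x^T\bar Ax}{k^2}-\frac1k\ \ge\ \frac{x^TAx}{k^2}-\frac1k .$$

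**Proof:** If $x$ is not integral, it has two fractional coordinates $u,v$. The form $x^T\bar Ax$ is concave in the direction $e_u-e_v$, because $\bar A$ has zero diagonal. So we can make one of the two coordinates integral without increasing the form. In the end we have a $k$-set with at most $x^T\bar Ax$ ordered non-edges, which gives the first bound. The second follows from $x^TAx+x^T\bar Ax\le k^2$. ■

Fix an integer $p\ge2$. Call a $k$-set *dense* if its density is at least $1-\frac1p-4\epsilon$. Fix a graph $\Gamma$ on $[r]=\{1,\dots,r\}$ with the following property:

(R) Every red/blue colouring of the edges of $\Gamma$ has a blue $K_p$, or an induced copy of the complement $\bar H$ all of whose edges are red.

For $p=2$ we take $\Gamma=\bar H$. For larger $p$ we use the induced Ramsey theorem of Deuber, of Erdős, Hajnal and Pósa, and of Rödl (see [8]). It states that for every graph $J$ there is a graph in which every 2-colouring of the edges has a monochromatic induced copy of $J$. We take $J$ to be the disjoint union of $K_p$ and $\bar H$.

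Let $F$ be the complement of $\Gamma$. An *$F$-tuple* is a tuple $x\in V^r$ with $x_ix_j\in E$ for every edge $ij$ of $F$. Every ordered $r$-clique is an $F$-tuple, and for $p=2$ we have $F=H$. A *line in direction $i$* is the set of all tuples with given values in the coordinates other than $i$. Put
$$a=\frac{\epsilon}{2r}\left(\frac{\epsilon}{2(p+1)}\right)^{r^2}.$$

The following deterministic procedure, **Mark**, receives sets $W_1,\dots,W_r\subseteq V$ and integers $\ell_1,\dots,\ell_r\ge1/a$ with $|W_i|\le k2^{\ell_i}$. We number the vertices of $\Gamma$ so that $\ell_1\ge\dots\ge\ell_r$. Random tuples are stored as explicit tables of probabilities.

1. Let $\mathcal F$ be the set of $F$-tuples in $W_1\times\dots\times W_r$. While some line in some direction $i$ has between 1 and $k2^{(1-a)\ell_i}$ members of $\mathcal F$, give these members the mark $i$ and delete them from $\mathcal F$. If $\mathcal F$ becomes empty, return the marks.

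2. Define a random member $X$ of $\mathcal F$ by choosing $X_1,\dots,X_r$ in turn. Each is uniform among the values that keep the prefix extendable to a member of $\mathcal F$. Colour all edges of $\Gamma$ blue.

3. Find the vertex set $I$ of a blue $K_p$. Define $X'$ by keeping the coordinates outside $I$ and resampling those in $I$ independently. Each is drawn from its conditional distribution given the coordinates outside $I$.

4. If for some $i,j\in I$ the pair $X'_i,X'_j$ is a non-edge with probability at least $\epsilon$, replace $X$ by $X'$ conditioned on this event. Colour $ij$ red and go to step 3.

5. For each possible value $z$ of $X_{[r]\setminus I}$, let $\mu_i^z$ be the conditional distribution of $X_i$, for $i\in I$. Erase the entries above $1/k$ from these $p$ vectors and take their average. Increase entries arbitrarily to get a probability vector $\nu^z$ with all entries at most $1/k$. Apply Lemma 2.1 to $k\nu^z$. Return the best set found.

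**Claim 2.1** *Step 3 always finds a blue $K_p$.*

**Proof:** With probability 1, $X$ is an $F$-tuple in which every red pair is a non-edge. This holds after step 2. Step 3 preserves the distribution of every pair of coordinates not contained in $I$, and $I$ contains no edge of $F$ and no red edge. So the property is maintained.

A red induced copy of $\bar H$ in $\Gamma$ would now give an induced copy of $H$ in $G$. The claim follows from (R). ■

Step 4 therefore goes back to step 3 at most $\binom r2$ times. We need to show that $X$ stays well spread during these repetitions.

Write $\mathrm{Ent}$ for Shannon entropy. For $J\subseteq[r]$ put $N_J=\prod_{i\in J}k2^{\ell_i}$, so that $\mathrm{Ent}(X_J)\le\log N_J$. Define
$$D_j(X)=\log N_{\{j,\dots,r\}}-\mathrm{Ent}(X_{\ge j}\mid X_{<j})\ \ge 0 .$$
Call $X$ *$\alpha$-rich* if $D_j(X)\le\alpha\ell_j$ for all $j$.

If $J\subseteq\{j,\dots,r\}$ and $J'\subseteq[r]\setminus J$, then
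$$\mathrm{Ent}(X_J\mid X_{J'})\ \ge\ \log N_J-D_j(X). \tag{1}$$
Indeed, the left side is at least
$$\mathrm{Ent}(X_J\mid X_{[r]\setminus J})=\mathrm{Ent}(X_{\ge j}\mid X_{<j})-\mathrm{Ent}(X_{\{j,\dots,r\}\setminus J}\mid X_{<j}),$$
and the last entropy is at most $\log N_{\{j,\dots,r\}\setminus J}$.

**Claim 2.2** *When step 5 is reached, $X$ is $\frac\epsilon2$-rich.*

**Proof:** After step 1, every line in direction $i$ that meets $\mathcal F$ has more than $k2^{(1-a)\ell_i}$ members of $\mathcal F$. So step 2 always has at least this many choices for $X_i$. Hence $D_j(X)\le\sum_{i\ge j}a\ell_i\le ra\ell_j$, and $X$ starts out $ra$-rich.

Next we show that step 3 satisfies
$$D_j(X')\le(p+1)D_j(X). \tag{2}$$
Fix $j$ and put $D=D_j(X)$. Split the coordinates of $X$ outside $I$ into $Y$, those with index below $j$, and $Z$, the rest. Split $I$ in the same way into $I_-$ and $I_+$. By conditional independence,
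$$\mathrm{Ent}(X'_{\ge j}\mid X'_{<j})=\mathrm{Ent}(Z\mid Y,X'_{I_-})+\sum_{i\in I_+}\mathrm{Ent}(X_i\mid Y,Z).$$
By (1), the term for $i\in I_+$ is at least $\log N_{\{i\}}-D$. For the first term, the symmetry of mutual information gives
$$\begin{aligned}
\mathrm{Ent}(Z\mid Y)-\mathrm{Ent}(Z\mid Y,X'_{I_-})
&=\mathrm{Ent}(X'_{I_-}\mid Y)-\mathrm{Ent}(X'_{I_-}\mid Y,Z)\\
&\le\sum_{i\in I_-}\big(\mathrm{Ent}(X_i\mid Y)-\mathrm{Ent}(X_i\mid Y,Z)\big)\\
&=\sum_{i\in I_-}\big(\mathrm{Ent}(Z\mid Y)-\mathrm{Ent}(Z\mid Y,X_i)\big).
\end{aligned}$$
Let $J$ be the index set of $Z$. By (1), all entropies in the last line lie between $\log N_J-D$ and $\log N_J$. Thus $\mathrm{Ent}(Z\mid Y,X'_{I_-})\ge\log N_J-(1+|I_-|)D$, and (2) follows.

Finally, let $\mathcal E$ be the event in step 4. Revealing whether $\mathcal E$ holds lowers a conditional entropy by at most 1. Since $D_j$ is nonnegative also after conditioning on the complement of $\mathcal E$,
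$$\Pr[\mathcal E]\cdot D_j(X'\mid\mathcal E)\le D_j(X')+1 .$$
Recall that $1\le a\ell_j$. So for $\alpha\ge a$, one repetition turns an $\alpha$-rich tuple into a $\frac{2(p+1)}{\epsilon}\alpha$-rich tuple. The claim follows from the choice of $a$. ■

**Claim 2.3** *The set returned in step 5 is dense.*

**Proof:** Let $z$ be distributed as $X_{[r]\setminus I}$, and let $b_i$ be the expected mass erased from $\mu_i^z$. For each $z$, fewer than $k$ entries of $\mu_i^z$ are erased. Hence
$$\mathrm{Ent}(X_i\mid z)\le1+b_i\log k+(1-b_i)\log N_{\{i\}}=1+\log N_{\{i\}}-b_i\ell_i .$$
By (1) with $j=i$ and Claim 2.2, we get $b_i\le\frac\epsilon2+\frac1{\ell_i}\le\epsilon$.

Let $\mu^z$ be the average of the $\mu_i^z$ before erasure. The test in step 4 failed, so $(\mu_i^z)^T\bar A\mu_j^z$ has expectation below $\epsilon$ for $i\ne j$. Therefore $(\mu^z)^T\bar A\mu^z$ has expectation at most $\frac1p+\epsilon$. Moving mass $b$ increases this form by at most $2b$. So some $z$ has $(\nu^z)^T\bar A\nu^z\le\frac1p+3\epsilon$, and Lemma 2.1 gives a dense set. ■

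In all our calls $\ell_i=O(\log n)$. The tables have at most $n^r$ rational entries and are transformed a constant number of times, so the running time is polynomial. Step 1 treats each line at most once. We have proved the following.

**Lemma 2.2** *In polynomial time,* **Mark** *either returns a dense set, or marks all $F$-tuples in $W_1\times\dots\times W_r$ so that each line in direction $i$ has at most $k2^{(1-a)\ell_i}$ tuples with mark $i$.*

## 3 Capturing an unknown set

Fix a rational $\gamma\in(0,1)$. A set $U$ *captures* a $k$-set $S$ if there are fewer than $\gamma k^r$ $F$-tuples inside $S\setminus U$. We want to capture $S$ with $O(k)$ vertices, without knowing $S$. We use multiplicative updates in the style of Littlestone [14], on two weight functions at once.

Put $\beta=\frac{\gamma}{3r}$ and $M=2^{\lceil2/\beta\rceil}$. Choose an integer $\ell_*$ with
$$\ell_*\ge\frac{8}{\beta a}\qquad\text{and}\qquad 2r\sum_{\ell\ge\ell_*}2^{-a\ell/2}\le\frac1M. \tag{3}$$

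The algorithm **Capture** keeps positive weights $\mu$ on $V$ and $Q$ on $V^{r-1}$. Both start as uniform probability distributions. The *level* $\lambda(v)$ of a vertex is the least integer $\ell\ge0$ with $\mu(v)\ge2^{-\ell}/k$. Let $V_\ell$ be the set of vertices of level $\ell$. The algorithm performs $\lfloor r\log\frac nk\rfloor+1$ rounds, each as follows.

1. Add $U=\{v:\lambda(v)<\ell_*\}$ to the output list.

2. For all choices of nonempty levels $\ell_1,\dots,\ell_r\ge\ell_*$, call **Mark** with $W_i=V_{\ell_i}$. If some call returns a dense set, return it and stop.

3. Every $F$-tuple inside $V\setminus U$ now has a mark. For $v\notin U$, form a set $Y_v\subseteq V^{r-1}$: for each such tuple $x$ with mark $i$ and $x_i=v$, include $x$ with its $i$th coordinate removed. Let
$$Z=\{v\notin U:\ Q(Y_v)>2^{-a\lambda(v)/2}\}.$$

4. Toss a fair coin.
   - On heads, halve $\mu$ everywhere, and then multiply it by $M$ on $Z$.
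   - On tails, choose a vertex $v$ with probability proportional to $\mu(v)$. If $v\notin U\cup Z$, halve $Q$ everywhere, and then multiply it by $2^{\lfloor a\lambda(v)/2\rfloor}$ on $Y_v$.

**Claim 3.1** *The total masses of $\mu$ and of $Q$ never exceed 1.*

**Proof:** Suppose this holds at the start of a round. Then $|V_\ell|\le k2^\ell$, so the calls to **Mark** are legal.

Fix $y\in V^{r-1}$ and $\ell\ge\ell_*$. For each $i$, the tuples obtained by inserting a vertex of $V_\ell$ into $y$ at position $i$ lie on one line and belong to one call. By Lemma 2.2, $y$ belongs to $Y_v$ for at most $rk2^{(1-a)\ell}$ vertices $v\in V_\ell$. Therefore
$$\sum_{v\in V_\ell}Q(Y_v)\le rk2^{(1-a)\ell},\qquad\text{and so}\qquad|Z\cap V_\ell|\le rk2^{(1-a/2)\ell}.$$
Each vertex of $V_\ell$ has weight below $2^{1-\ell}/k$. By (3), $\mu(Z)\le1/M$. So after heads the mass of $\mu$ is at most $\frac12+\frac12$. After tails the same holds for $Q$, by the definition of $Z$. ■

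In particular, every listed set has at most $2^{\ell_*}k$ vertices.

Fix a $k$-set $S$. Say that a round *succeeds* if it returns a dense set or its set $U$ captures $S$. For the analysis, define
$$\Phi=\mathop{\mathbb E}_{v\in S}\log\frac1{k\mu(v)}+\mathop{\mathbb E}_{y\in S^{r-1}}\log\frac1{k^{r-1}Q(y)},$$
where both expectations are uniform. Initially $\Phi=r\log\frac nk$. By Claim 3.1 and Jensen's inequality, $\Phi\ge0$ at all times. Put $B=\frac8{\beta a}$.

**Claim 3.2** *Suppose a round begins with potential $\Phi$, and more than $\Phi$ rounds remain, counting this one. Then one of these rounds succeeds with probability at least $2^{-B\Phi}$.*

**Proof:** We use induction on the number of remaining rounds. The statement is vacuous when none remain, since $\Phi\ge0$. We may assume that the current round does not succeed.

Then $S\setminus U$ contains at least $\gamma k^r$ $F$-tuples. Each gives a pair $(v,y)$ with $v\in S\setminus U$ and $y\in Y_v\cap S^{r-1}$, and each pair arises from at most $r$ tuples. So there are at least $3\beta k^r$ pairs. Call $v\in S\setminus U$ *useful* if $|Y_v\cap S^{r-1}|\ge\beta k^{r-1}$. The other vertices account for at most $\beta k^r$ pairs, so at least $2\beta k$ vertices are useful. There are two possibilities.

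- At least $\beta k$ useful vertices lie in $Z$. Then heads lowers $\Phi$ by at least $\beta\log M-1\ge1$. By induction, the probability of success is at least $\frac12\cdot2^{-B(\Phi-1)}\ge2^{-B\Phi}$.

- At least $\beta k$ useful vertices lie outside $Z$. Such a vertex $v$ is chosen with probability at least $\frac12\cdot2^{-\lambda(v)}/k$. By (3), choosing it lowers $\Phi$ by at least
$$\beta\lfloor a\lambda(v)/2\rfloor-1\ \ge\ \frac{\beta a\lambda(v)}4\ =\ \frac{2\lambda(v)}B\ \ge\ 1 .$$
By induction, summing over these vertices, the probability of success is at least
$$\sum_v\frac{2^{-\lambda(v)}}{2k}\cdot2^{-B\Phi+2\lambda(v)}\ \ge\ \frac\beta2\,2^{\ell_*}\,2^{-B\Phi}\ \ge\ 2^{-B\Phi}.$$

This proves the claim. ■

There are $O(\log n)$ rounds, so all levels are $O(\log n)$ and all weights have polynomial bit length. Applying Claim 3.2 to the first round gives the following theorem.

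**Theorem 3.1** *For fixed $H,p,\epsilon,\gamma$ there is a constant $L$ with the following property. On an $H$-free graph,* **Capture** *runs in polynomial time and lists only sets of at most $Lk$ vertices. For each $k$-set $S$, with probability at least $(k/n)^L$ it returns a dense set or lists a set that captures $S$.*

## 4 DkS when G has a near-clique

We first show that a set $U$ of size $O(k)$ lets us match, up to a small loss, the number of edges of $S$ that touch $U$. The method is sampling followed by linear programming, as in [2, 3].

For $f\in\mathbb R^V$, let $\|f\|$ be the average of the $k$ largest values $|f(v)|$. This is a norm, and
$$|z^Tf|\le k\|f\|\qquad\text{whenever } z\in[0,1]^V\text{ and }\textstyle\sum_vz_v\le k. \tag{4}$$
A vector $f$ *estimates* a set $P$ within $\eta$ if $\|f-\frac1kA1_P\|\le\eta$. For a tuple $T=(u_1,\dots,u_t)$ of vertices, put $f_T=\frac1t\sum_i1_{N(u_i)}$, where $N(u)$ is the neighbourhood of $u$.

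**Lemma 4.1** *Let $S$ be a $k$-set and $P\subseteq S$. Given only $\eta$ and a vector $f$ that estimates $P$ within $\eta$, one can find in polynomial time a $k$-set of density at least*
$$\frac{e(S)-e(S\setminus P)}{\binom k2}-4\eta-\frac2k .$$

**Proof:** Solve the following program in $y,z\in\mathbb R^V$:
$$\begin{aligned}
\text{maximize}\quad&(y+2z)^Tf\\
\text{subject to}\quad&y,z\ge0,\qquad y+z\le1,\qquad\textstyle\sum_v(y_v+z_v)=k,\\
&\|f-\tfrac1kAy\|\le\eta .
\end{aligned}$$
This is a linear program, because $\|g\|=\min_{\tau\ge0}\big(\tau+\frac1k\sum_v\max(|g(v)|-\tau,0)\big)$.

The pair $(1_P,1_{S\setminus P})$ is feasible. Let $(y,z)$ be optimal, and put $x=y+z$. Using (4) twice,
$$\begin{aligned}
x^TAx&\ge(y+2z)^TAy\ \ge\ k(y+2z)^Tf-2\eta k^2\\
&\ge k(1_P+2\cdot1_{S\setminus P})^Tf-2\eta k^2\\
&\ge(1_P+2\cdot1_{S\setminus P})^TA1_P-4\eta k^2\\
&=2\big(e(S)-e(S\setminus P)\big)-4\eta k^2 .
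\end{aligned}$$
Now apply Lemma 2.1. ■

The algorithm **Recover**, with parameters $p$ and $\gamma$, is as follows.

1. Run **Capture**. If it returns a dense set, return that set.

2. For each nonempty listed set $U$, draw a tuple $T$ of $m=\lceil\epsilon^{-2}\ln(4n)\rceil$ independent uniform vertices of $U$. The *candidates* are the vectors $\frac jkf_T$ for $1\le j\le k$, together with the zero vector.

3. Apply Lemma 4.1 with $\eta=\epsilon$ to each candidate, skipping infeasible programs. Return the best set found, or an arbitrary $k$-set if none is found.

**Claim 4.1** *Fix a $k$-set $S$. With probability $n^{-O(1)}$, either step 1 returns a dense set, or there are a set $U$ that captures $S$ and a candidate that estimates $S\cap U$ within $\epsilon$.*

**Proof:** By Theorem 3.1, it suffices to consider a run in which a listed set $U$ captures $S$. If $|S\cap U|<\epsilon k$, the zero vector is the required candidate.

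Otherwise, $T$ lies inside $S\cap U$ with probability at least $(\epsilon/L)^m=n^{-O(1)}$. Given this, $T$ is a uniform sample from $S\cap U$. By Hoeffding's inequality and a union bound, with probability at least $\frac12$ every coordinate of $f_T$ is within $\epsilon$ of its expectation. Take $j=|S\cap U|$. ■

We repeat **Recover** polynomially many times and keep the best set. By Claim 4.1 and Lemma 4.1, with probability at least $2/3$ the result is either dense, or has density at least
$$\frac{e(S)-e(S\setminus U)}{\binom k2}-6\epsilon\qquad\text{for some }U\text{ that captures }S. \tag{5}$$

Now take $p=1/\epsilon$, so that dense sets have density at least $1-5\epsilon$. Take $\gamma=\epsilon^r/2$ and $\delta=\epsilon^2/(2r^2)$.

**Claim 4.2** *If $S$ has density at least $1-\delta$ and $U$ captures $S$, then $|S\setminus U|<\epsilon k$.*

**Proof:** Suppose $|S\setminus U|\ge\epsilon k$. Two independent uniform vertices of $S\setminus U$ form a non-edge with probability at most $\delta/\epsilon^2=1/(2r^2)$. They coincide with probability at most $1/(\epsilon k)\le1/(2r^2)$. So at least half of the $r$-tuples in $S\setminus U$ are ordered cliques. This gives at least $\gamma k^r$ $F$-tuples, a contradiction. ■

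For such an $S$, the quantity in (5) is at least $1-\delta-\epsilon^2-6\epsilon\ge1-8\epsilon$. After rescaling $\epsilon$, we obtain our first result.

**Theorem 4.1** *For every graph $H$ and every $\epsilon>0$ there are $\delta>0$ and a randomized polynomial time algorithm with the following guarantee. Given $k$ and an $H$-free graph that has a $k$-clique, or just a $k$-set of density at least $1-\delta$, it finds $k$ vertices that span at least $(1-\epsilon)\binom k2$ edges.*

One should not expect an exponent independent of $\epsilon$. For $\epsilon<1/\binom k2$ the output is a clique, and finding a $k$-clique is W[1]-hard already when $H$ is the complement of $C_4$ [4].

## 5 The problem without a promise

In the two upper bounds, $S$ denotes an optimal $k$-set.

### 5.1 Upper bound when H is not bipartite

Let $\chi(H)=q+1$ with $q\ge2$. We use $p=2$, so that $F=H$ and $r=|V(H)|$.

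We need the supersaturated form of the Erdős–Stone theorem [9]. It gives a constant $c>0$ such that, for large $N$, every $N$-vertex graph with more than $(1-\frac1q+\epsilon)\binom N2$ edges has at least $cN^r$ copies of $H$, not necessarily induced. Run **Recover** repeatedly with $\gamma\le c2^{-r}$.

A dense set has density at least $\frac12-4\epsilon$. Its error is therefore at most $\frac12+4\epsilon\le1-\frac1q+4\epsilon$.

For the other outcome, let $U$ capture $S$. We have
$$e(S\setminus U)\le\Big(1-\frac1q+\epsilon\Big)\binom k2 .$$
This is clear if $|S\setminus U|\le k/2$. If $|S\setminus U|>k/2$, a violation would give at least $c(k/2)^r\ge\gamma k^r$ $F$-tuples inside $S\setminus U$. By (5), the error is at most $1-\frac1q+7\epsilon$. We have shown:

**Theorem 5.1** *Let $\chi(H)=q+1\ge3$ and $\epsilon>0$. There is a randomized polynomial time algorithm for DkS on $H$-free graphs with error at most $1-\frac1q+\epsilon$.*

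### 5.2 Upper bound when H is bipartite

A set of density $\frac12$ is no longer good enough, so we return to $p=1/\epsilon$. The uncaptured part of $S$ then has few $r$-cliques, but it may have many edges. We show that it can be estimated from a sample of constant size.

For graphs of bounded VC-dimension this would follow from [18]. Our graphs can have unbounded VC-dimension, as chordal graphs do. We use Lemma 2.2 in its place.

Let $h=|V(H)|$ and $d=h^r$. For an integer $t$, put $m=(t+1)^{dr}$, and let $\ell$ be the least integer with $2^{a\ell}\ge4rm^r$. Then $\ell\ge1/a$ and $\ell=O(\log t)$. So we can fix $t$ with
$$\sqrt{2(\ell+1)/t}\le\epsilon/4 .$$
Put $\gamma=\epsilon^{r+1}/(4t^r)$. These choices are not circular, since $r$ and $a$ do not depend on $\gamma$.

The *trace* of a vertex on a tuple $T\in V^t$ is its set of neighbours among the entries of $T$. Form a set $W_T$ by keeping $k$ vertices with each trace, or all of them if there are fewer than $k$.

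We begin with a deterministic preprocessing step. For each $T\in V^t$ with $|W_T|>k2^\ell$, choose $W\subseteq W_T$ of size $k2^\ell$, and call **Mark** with all $W_i=W$ and all $\ell_i=\ell$. If a call returns a dense set, its error is at most $5\epsilon$ and we stop. Assume from now on that no call does.

**Claim 5.1** *If the entries of $T\in V^t$ contain no $r$-clique, then $|W_T|\le k2^\ell$.*

**Proof:** We use two standard facts. By the Erdős–Szekeres bound on Ramsey numbers, a graph on $s^r$ vertices with no $r$-clique has an independent set of size $s$. By the Sauer–Shelah lemma [17], any $(t+1)^d$ distinct subsets of a set of at most $t$ elements *shatter* some $d$ elements, that is, cut out every subset of them.

Suppose the claim fails, and let $W$ be the set chosen for $T$. By Lemma 2.2, $W$ contains at most $r2^{-a\ell}|W|^r$ $F$-tuples. Draw $m$ independent uniform vertices of $W$. They contain an $r$-clique with probability at most $m^rr2^{-a\ell}\le\frac14$. Two of them have the same trace with probability at most $m^22^{-\ell}\le\frac14$.

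So there are $m$ vertices with distinct traces and no $r$-clique. Among them is an independent set $I$ of size $(t+1)^d$. Its traces shatter $d$ entries of $T$. These entries contain no $r$-clique, so $h$ of them form an independent set. Name these $h$ vertices $w_u$, for $u\in V(H)$.

Let $H_1,H_2$ be the two sides of $H$. For $u\in H_2$, choose $z_u\in I$ that is adjacent to $w_{u'}$ exactly when $u'=u$ or $uu'$ is an edge of $H$. The vertices $z_u$ are distinct, since they have different traces. Each has a neighbour in the independent set $\{w_{u'}:u'\in V(H)\}$, and so lies outside that set. Hence $\{w_u:u\in H_1\}\cup\{z_u:u\in H_2\}$ induces $H$, a contradiction. ■

**Claim 5.2** *If $U$ captures $S$, then some vector $\frac jkf_T$ with $T\in V^t$ and $0\le j\le k$ estimates $S\setminus U$ within $\epsilon$.*

**Proof:** Put $P=S\setminus U$. If $|P|<\epsilon k$, take $j=0$. Otherwise let $T=(u_1,\dots,u_t)$ be uniform in $P^t$. Let $\sigma_1,\dots,\sigma_t$ be independent uniform signs, and put $g=\frac1t\sum_i\sigma_i1_{N(u_i)}$. If $T'$ is an independent copy of $T$, then
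$$\mathbb E\|f_T-\mathbb Ef_T\|\le\mathbb E\|f_T-f_{T'}\|\le2\,\mathbb E\|g\|. \tag{6}$$
The first step is Jensen's inequality. For the second, exchange the $i$th entries of $T$ and $T'$ whenever $\sigma_i=-1$. This preserves their joint distribution, and the triangle inequality applies.

Since $U$ captures $S$, the tuple $T$ contains an $r$-clique with probability at most $t^r\gamma/\epsilon^r=\epsilon/4$. In that case we use $\|g\|\le1$.

Fix any other $T$. The value $g(v)$ depends only on the trace of $v$, so the $k$ largest values of $|g|$ are attained on $W_T$. For $\theta>0$ we have $\mathbb E_\sigma e^{\theta|g(v)|}\le2e^{\theta^2/(2t)}$. By convexity and Claim 5.1,
$$e^{\theta\,\mathbb E_\sigma\|g\|}\le\frac1k\sum_{v\in W_T}\mathbb E_\sigma e^{\theta|g(v)|}\le2^{\ell+1}e^{\theta^2/(2t)} .$$
Taking $\theta=\sqrt{2t(\ell+1)}$ gives $\mathbb E_\sigma\|g\|\le\sqrt{2(\ell+1)/t}\le\epsilon/4$.

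So the right side of (6) is at most $\epsilon$, and some $T$ has $\|f_T-\mathbb Ef_T\|\le\epsilon$. Since $\mathbb Ef_T=A1_P/|P|$, we may take $j=|P|$. ■

We now change step 3 of **Recover**. To each candidate we add, in turn, each of the polynomially many vectors $\frac jkf_T$ with $T\in V^t$ and $0\le j\le k$. We apply Lemma 4.1 to every sum, with $\eta=2\epsilon$.

By Claims 4.1 and 5.2, with probability $n^{-O(1)}$ either a dense set is found, or one of the sums estimates all of $S$ within $2\epsilon$. In the latter case, Lemma 4.1 with $P=S$ gives error at most $10\epsilon$. Polynomially many repetitions give the following theorem.

**Theorem 5.2** *Let $H$ be bipartite and $\epsilon>0$. There is a randomized polynomial time algorithm for DkS on $H$-free graphs with error at most $\epsilon$.*

### 5.3 Lower bound

Randomized ETH states that for some $c>0$, no bounded-error randomized algorithm solves 3SAT on $N$ variables in time $O(2^{cN})$. The following is a consequence of the main theorem of Manurangsi [15]. His reduction is deterministic, so it applies also to randomized algorithms.

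**Lemma 5.1** *Assume randomized ETH, and fix $\delta>0$. No randomized polynomial time algorithm, given a graph and $k$, distinguishes the case that there is a $k$-clique from the case that all $k$-sets have density at most $\delta$.*

Fix $q\ge2$ and $0<\epsilon\le1-\frac1q$, and put $\delta=\epsilon/(4q^2)$. Let $(G_0,k)$ be an instance of this problem. We may assume $k\ge2/\epsilon$. Define a graph on $V(G_0)\times[q]$ by joining $(u,i)$ to $(v,j)$ when $uv$ is an edge of $G_0$ and $i\ne j$. This graph is $q$-colourable. We ask for its densest subgraph on $qk$ vertices.

If $G_0$ has a $k$-clique $K$, then $K\times[q]$ has density
$$\frac{(k-1)(q-1)}{qk-1}\ge1-\frac1q-\frac\epsilon2 .$$
An algorithm with error $1-\frac1q-\epsilon$ then returns a set of density at least $\epsilon/2$.

Suppose instead that all $k$-sets of $G_0$ have density at most $\delta$. A set of $qk$ vertices projects onto a set $P\subseteq V(G_0)$ with $k\le|P|\le qk$. Averaging over the $k$-subsets of $P$ gives $e(P)\le\delta\binom{qk}2$. Each edge of $G_0$ has fewer than $q^2$ preimages. So every set of $qk$ vertices has density at most $q^2\delta=\epsilon/4$.

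The algorithm would thus distinguish the two cases. This proves:

**Theorem 5.3** *Assume randomized ETH, and let $q\ge2$. No randomized polynomial time algorithm for DkS on $q$-colourable graphs has a constant error smaller than $1-\frac1q$.*

Let $\mathcal C$ be a proper hereditary class. If it omits a bipartite graph, Theorem 5.2 applies to it. Otherwise there is a largest $q\ge2$ such that it contains all $q$-colourable graphs. It then omits a graph of chromatic number $q+1$, and Theorems 5.1 and 5.3 both apply. Together they give the classification.

**Corollary 5.1** *Assume randomized ETH. Let $\mathcal C$ be a proper hereditary class, with $q$ defined as in Section 1. The infimum of the errors achievable for DkS on $\mathcal C$ in randomized polynomial time is $1-\frac1q$. Under the promise of a $k$-clique, the infimum is 0.*

## References

[1] A. Ageev, M. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee", *Journal of Combinatorial Optimization*, 8 (2004), 307–328.

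[2] S. Arora, D. Karger, M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems", *Proc. 27th ACM Symposium on Theory of Computing*, 1995, 284–293.

[3] S. Barman, "Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem", *SIAM Journal on Computing*, 47 (2018), 960–981.

[4] É. Bonnet, N. Bousquet, P. Charbit, S. Thomassé, R. Watrigant, "Parameterized complexity of independent set in H-free graphs", *Algorithmica*, 82 (2020).

[5] M. Braverman, Y. K. Ko, A. Rubinstein, O. Weinstein, "ETH hardness for densest-k-subgraph with perfect completeness", *Proc. 28th ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[6] M. Chudnovsky, Ajaykrishnan E S, D. Lokshtanov, "(Treewidth, clique)-boundedness and poly-logarithmic tree-independence", arXiv:2510.15074.

[7] "Clique aggregation in hereditary graph classes", arXiv:2612.27179, December 2026.

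[8] R. Diestel, *Graph Theory*, Springer, Section 9.3.

[9] P. Erdős, M. Simonovits, "Supersaturated graphs and hypergraphs", *Combinatorica*, 3 (1983), 181–192.

[10] U. Feige, M. Seltser, "On the densest k-subgraph problem", Technical report, The Weizmann Institute, 1997.

[11] J. Fox, R. Nenadov, H. T. Pham, "The largest subgraph without a forbidden induced subgraph", arXiv:2405.05902.

[12] J. Fox, B. Sudakov, "Density theorems for bipartite graphs and related Ramsey-type results", *Combinatorica*, 29 (2009), 153–196.

[13] A. F. Holmsen, "Large cliques in hypergraphs with forbidden substructures", arXiv:1903.00245.

[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2 (1988), 285–318.

[15] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph", *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

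[16] V. Rödl, "On universality of graphs with uniformly distributed edges", *Discrete Mathematics*, 59 (1986), 125–134.

[17] N. Sauer, "On the density of families of sets", *Journal of Combinatorial Theory, Series A*, 13 (1972), 145–147.

[18] V. Vapnik, A. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities", *Theory of Probability and Its Applications*, 16 (1971), 264–280.
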